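# Invertible volatility models that are not generated by their innovations: a bivariate and a one-dependent example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wintenberger and Cai pair the stationarity of a volatility model with the stability of the Stochastic Recurrence Equation (SRE) driven by its innovations. We show that this link fails for Gaussian BEKK models in two extreme situations. First, for the symmetric square root, we construct an open set of bivariate BEKK(1,1) models whose volatility is not a function of the innovations. These models are geometrically ergodic and uniformly invertible, with finite logarithmic moments and infinite variance. No such example exists in dimension one. Second, in sufficiently large dimension, we construct BEKK-ARCH(1) models that are one-dependent and have all moments finite, and whose volatility has arbitrarily small maximal correlation with the whole sequence of innovations. The second result holds for both the symmetric and the Cholesky square root.

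**AMS subject classifications.** Primary 60H25; secondary 62M10, 37H15, 60J05.

**Keywords.** Volatility models, BEKK, stochastic recurrence equation, non-anticipative solution, Lyapunov exponent, invertibility.

## 1. Introduction

In the models of Engle (1982) and Bollerslev (1986), the volatility can be computed from the past returns and also from the past innovations. Take the GARCH(1,1) model $X_t=\sigma_tZ_t$, $\sigma_{t+1}^2=c+aX_t^2+b\sigma_t^2$ with $c>0$. Iterating the recursion shows that any stationary solution equals
$$\sigma_t^2=c\sum_{j\ge0}\prod_{i=1}^j(aZ_{t-i}^2+b).$$
It is therefore *non-anticipative*, that is, a function of the past innovations. See Nelson (1990), and Bougerol and Picard (1992) for higher orders.

Wintenberger and Cai (2011) develop inference for general, possibly multivariate, models $X_t=\Sigma_t^{1/2}Z_t$ from two SREs; see also Wintenberger (2013). Their condition **(CI)** concerns the SRE driven by the observations. Their standing assumption **(ST)** requires a stationary, ergodic, non-anticipative solution with logarithmic moments. They summarize the approach by two heuristic equivalences. Equivalence (A) identifies stability of the SRE driven by the innovations with stationarity, ergodicity and logarithmic moments. Equivalence (B) identifies stability of the SRE driven by the observations with invertibility and valid inference. Sorokin (2011) showed that the latter SRE can be unstable in a stationary model. We ask how far (A) and **(ST)** extend.

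The natural test case is the BEKK model of Engle and Kroner (1995). Boussama, Fuchs and Stelzer (2011) prove geometric ergodicity when a certain spectral radius is less than one. They note that the choice of square root does not affect their result, and that a general contraction condition seems difficult to find (Remarks 2.3 and 2.5(iv)). Lipschitz conditions giving a non-anticipative solution appear in Doukhan and Wintenberger (2008) and Bardet and Wintenberger (2009). Pedersen and Wintenberger (2018) and Matsui and Pedersen (2022) write Gaussian BEKK-ARCH processes as solutions of stable linear SREs. Those SREs are driven by auxiliary variables, so they do not decide whether $\Sigma_t$ is a function of $(Z_t)$.

One might expect **(ST)** to follow from stationarity at least in small dimension, or under weak dependence. We prove that neither restriction suffices.

| Gaussian model | Dimension | Stationary solution | Volatility and innovations |
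|---|---|---|---|
| GARCH($p,q$), known | 1 | whenever it exists | a function of them |
| Theorem 1, symmetric root | 2 | geometrically ergodic, log-moments | not a function of them |
| Theorem 2, symmetric or Cholesky root | large | one-dependent, all moments | nearly independent of them |

The dimension in Theorem 1 is the smallest possible. In Theorem 2 the spectral radius is zero, and the example is obtained by changing the units of a model whose volatility depends on the last innovation only. Any sufficient condition for **(ST)** that is invariant under a change of units must therefore exclude that elementary model.

The examples rule out arguments that represent the process through its own innovations, such as the dependence measures of Wu (2005) computed from $(Z_t)$. They do not contradict results on quasi-likelihood estimation that use only stationarity and mixing of the observations.

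Equations whose solutions are not functions of the driving noise go back to Tsirelson (1975). The comparison of two copies driven by the same noise is standard, as is its link with Lyapunov exponents; see Baxendale and Stroock (1988), Ledrappier and Young (1988) and Aldous and Bandyopadhyay (2005). We bound an exponent from below by Jensen's formula, in the spirit of Herman (1983). The second example uses the unboundedness of triangular truncation (Kwapień and Pełczyński, 1970) and the relation between Cholesky and spectral factorization (Bauer, 1955).

Section 2 gives the definitions and a necessary condition for **(ST)**. Section 3 treats the bivariate example and Section 4 the one-dependent example. The Appendix contains a local computation used in Section 3.

## 2. Stationary and non-anticipative solutions

### 2.1 The BEKK model

Let $(Z_t)$ be iid $\mathcal N(0,I_k)$ and let $\mathcal F_t$ be the completed $\sigma$-field generated by $(Z_s)_{s\le t}$. We consider
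$$X_t=G(\Sigma_t)Z_t,\qquad \Sigma_{t+1}=C+\sum_iA_iX_tX_t^TA_i^T+B\Sigma_tB^T. \tag{1}$$
Here $C$ is positive definite, $\|B\|_{op}<1$, and $G(\Sigma)$ is either the symmetric root or the lower triangular Cholesky root of $\Sigma$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm. Eliminating $X_t$ gives the SRE driven by the innovations, $\Sigma_{t+1}=\Psi(\Sigma_t,Z_t)$. It defines a Markov chain on $\{\Sigma\ge C\}$.

**Definition 1.** A *stationary solution* is a stationary process $(\Sigma_t,Z_t)_{t\in\mathbb Z}$ satisfying (1), with $Z_t$ independent of $(\Sigma_s,Z_{s-1})_{s\le t}$. It is *non-anticipative* if $\Sigma_t$ is $\mathcal F_{t-1}$-measurable.

The SRE driven by the observations is affine in $\Sigma$, with Lipschitz coefficient at most $\|B\|_{op}^2<1$. So if the observations are stationary with a logarithmic moment, the model is uniformly invertible and satisfies **(CI)** on compact parameter sets. Only **(ST)** is in question.

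### 2.2 A necessary condition for (ST)

In this subsection and in Section 3 the root is symmetric and there is a single matrix $A$. Let $\Theta$ be a compact set of parameters $\theta=(C,A,B)$ satisfying two assumptions.

**(ND)** $\langle ADA^T+BDB^T,D\rangle\ge1$ for every $\theta\in\Theta$ and every symmetric $D$ with $\|D\|=1$.

**(FM)** For some $p>0$, the moment $\mathbb E\|\Sigma\|^p$ is bounded over all invariant laws of all $\theta\in\Theta$.

Let $\|D\|=1$ and let $Z\sim\mathcal N(0,I_k)$ be independent of $(\Sigma,D)$. Put
$$\Sigma_+=\Psi(\Sigma,Z),\qquad D_+=\partial_h\Psi(\Sigma+hD,Z)\big|_{h=0}.$$

**Definition 2.** A random pair $(\Sigma,D)$ is a *stationary direction* if it has the same law as $(\Sigma_+,D_+/\|D_+\|)$.

**Proposition 1.** *Assume **(ND)** and **(FM)**. Let $\theta$ be a limit of parameters in $\Theta$ that admit a non-anticipative stationary solution. Then at $\theta$ there is a stationary direction for which $\log\|D_+\|$ is integrable and $\mathbb E\log\|D_+\|\le0$.*

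*Proof.* Let $\Delta=h^{-1}(\Psi(\Sigma+hD,Z)-\Psi(\Sigma,Z))$, extended continuously by $D_+$ at $h=0$. The variable $\langle\Delta,D\rangle$ is a polynomial of degree at most two in $Z$, and its mean is at least $1$ by **(ND)**. For such a polynomial $q$, Carbery and Wright (2001) give $\mathbb P(|q(Z)|\le\delta\,\mathbb E|q(Z)|)\le c_0\sqrt\delta$ with an absolute constant $c_0$. Hence
$$\mathbb P(\|\Delta\|\le\delta)\le c_0\sqrt\delta\qquad\text{for all }\theta,\Sigma,h,D\text{ and }\delta>0. \tag{2}$$

Suppose first that $\theta$ itself has a non-anticipative stationary solution $(\Sigma_t)$. Take $\tilde\Sigma_0$ with the law of $\Sigma_0$, independent of everything else, and set $\tilde\Sigma_{t+1}=\Psi(\tilde\Sigma_t,Z_t)$. By stationarity and non-anticipativity, there are measurable maps $F_n$ such that $\Sigma_n-F_n(Z_0,\dots,Z_{n-1})\to0$ in probability. The same holds for $\tilde\Sigma_n$, which has the same joint law with these innovations. Thus $h_n=\|\tilde\Sigma_n-\Sigma_n\|\to0$ in probability.

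Since $A\ne0$, the law of $\Sigma_0$ is not a point mass. We may therefore condition on an event $\{h_0\ge c\}$ of positive probability, with $c>0$. Write $\tilde\Sigma_t=\Sigma_t+h_tD_t$. By (2), the Markov chain $(\Sigma_t,h_t,D_t)$ is well defined and Feller, including at $h=0$. Its laws are tight, and $h_{t+1}=h_t\|\Delta_t\|$. By **(FM)**,
$$\frac1n\sum_{t<n}\mathbb E\log\|\Delta_t\|=\frac1n\,\mathbb E\log\frac{h_n}{h_0}\le\frac{\text{const}}n .$$
Any limit point of the averaged laws is invariant and carried by $\{h=0\}$, so it defines a stationary direction. By (2), the negative parts of $\log\|\Delta\|$ are uniformly integrable. Fatou's lemma gives the conclusion.

For a limit of such parameters, the stationary directions just constructed are tight by **(FM)**. The map $\Delta$ is jointly continuous in all its arguments, so a limit point is a stationary direction at $\theta$. We conclude again by (2) and Fatou's lemma. ∎

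## 3. A bivariate BEKK(1,1) model

Let $J$ be the rotation of the plane by $\pi/2$, and let $\gamma$ be Euler's constant. Recall that $2e^\gamma=3.56\ldots$ is the stationarity threshold of the Gaussian ARCH(1) model. For small $\epsilon>0$ put
$$g=\epsilon^{9/10},\qquad a=2e^{\gamma-g},\qquad \theta_\epsilon=(I,\sqrt a\,I,\epsilon\sqrt a\,J).$$
The corresponding model is
$$\Sigma_{t+1}=I+aX_tX_t^T+a\epsilon^2J\Sigma_tJ^T,\qquad X_t=\Sigma_t^{1/2}Z_t. \tag{3}$$

**Theorem 1.** *For every sufficiently small $\epsilon>0$, there is a neighbourhood of $\theta_\epsilon$ in which every bivariate Gaussian BEKK(1,1) model with the symmetric root has the following properties.*

1. *It has a stationary solution, unique in law. The chain $(\Sigma_t)$ is geometrically ergodic, $\mathbb E\|\Sigma_0\|^p<\infty$ for some $p>0$, and **(CI)** holds.*
2. *It has no non-anticipative stationary solution. In particular **(ST)** fails.*

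### 3.1 Complex coordinates

Identify $\mathbb R^2$ with $\mathbb C$. The matrix $\Sigma^{1/2}$ acts as $Z\mapsto\lambda(Z+z\bar Z)$, where $\lambda>0$ and $\rho=|z|<1$. Its eigenvalues are $\lambda(1\pm\rho)$. When $z\neq0$ we write $z=e^{-\mu+i\nu}$. Then
$$\operatorname{tr}\Sigma=2\lambda^2(1+\rho^2),\qquad w:=\Sigma_{11}-\Sigma_{22}+2i\Sigma_{12}=4\lambda^2z,\qquad \cosh\mu=\frac{\operatorname{tr}\Sigma}{|w|}.$$
The variables $R=|Z|$ and $\zeta=Z/\bar Z$ are independent, and $\zeta$ is uniform on the unit circle. Put
$$\beta=\frac{2\epsilon^2}{R^2},\qquad N=|\zeta+z|^2,\qquad m=\beta(1+\rho^2)+\frac2{a\lambda^2R^2},\qquad W=\frac{(\zeta+z)^2}\zeta-2\beta z.$$
A subscript $+$ refers to $\Sigma_+$. In model (3) we have $w_+=aX^2-a\epsilon^2w$ and $\operatorname{tr}\Sigma_+=2+a|X|^2+a\epsilon^2\operatorname{tr}\Sigma$. Therefore
$$w_+=a\lambda^2R^2\,W,\qquad \cosh\mu_+=\frac{N+m}{|W|}. \tag{4}$$
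Since $\mathbb E\log R^2=\log2-\gamma$, taking moduli gives
$$\log\frac{\lambda_+^2}{\lambda^2}=\log\frac{aR^2}4+\log|W|+\mu_+,\qquad \mathbb E\log\frac{aR^2}4=-g. \tag{5}$$

We also have the factorization
$$\zeta W=(\zeta+z\omega)(\zeta+z/\omega),\qquad \omega+1/\omega=2(1-\beta). \tag{6}$$
If $\beta\le2$, then $|\omega|=1$ and the average of $\log|W|$ over $\zeta$ is zero by Jensen's formula. If $\beta>2$, that is if $R<\epsilon$, this average lies in $[0,\log2\beta]$. Moreover $|W|\le4+2\beta$. Hence $\log|W|$ is integrable and, uniformly in $\Sigma$,
$$0\le\mathbb E[\log|W|\mid\Sigma]=O(\epsilon^2). \tag{7}$$

### 3.2 Stationarity

**Proposition 2.** *For small $\epsilon$, there is a compact neighbourhood $\Theta$ of $\theta_\epsilon$ on which **(ND)**, **(FM)** and assertion 1 of Theorem 1 hold.*

*Proof.* Conditions **(ND)** and $\|B\|_{op}<1$ hold near $\theta_\epsilon$, because $a(1-\epsilon^2)>3$ and $a\epsilon^2<1$.

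Consider model (3) and suppose that $a\epsilon^2\lambda^2\ge1$. Then $m\le3\beta$, while $|W|\ge|N-2\beta\rho|$. With $U=|X|/(\lambda\epsilon)$ we have $N=\beta U^2/2$, so (4) gives
$$\cosh\mu_+\le\frac{U^2+6}{|U^2-4\rho|}.$$
Thus $\mu_+\le6/U$ when $U\ge3$, and $\mu_+\le\log(30/|U^2-4\rho|)$ otherwise. The integral of the last bound over $U\in[0,3]$ is bounded uniformly in $\rho$.

Let $\phi_s$ be the $\mathcal N(0,s^2)$ density. The density of $|X|/\lambda$ at $y$ equals
$$4y\int_0^{\pi/2}\phi_{1+\rho}(y\cos t)\,\phi_{1-\rho}(y\sin t)\,dt\le\frac{4y}{\sqrt{2\pi}}\int_0^\infty\phi_{1-\rho}(2yt/\pi)\,dt=\sqrt{\pi/2}.$$
So $U$ has a density bounded by $2\epsilon$. Splitting at $U=3$ and $U=1/\epsilon$ yields $\mathbb E[\mu_+\mid\Sigma]=O(\epsilon\log(1/\epsilon))$. By (5) and (7), for small $\epsilon$,
$$\mathbb E[\log(\lambda_+^2/\lambda^2)\mid\Sigma]\le-g/2\qquad\text{whenever }a\epsilon^2\lambda^2\ge1 .$$

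Fix such an $\epsilon$. Comparing traces shows that $\lambda_+^2/\lambda^2$ lies between a positive constant and a constant times $1+R^2$. A second order expansion in $q$ then gives $q>0$ such that $\mathbb E[(\lambda_+/\lambda)^q\mid\Sigma]$ is bounded by a constant less than $1$ on the same region.

For a general parameter, this expectation is a continuous function of $(C/\lambda^2,A,B,\Sigma/\lambda^2)$. The last argument stays in a compact set of positive semidefinite matrices. Hence there are $\kappa<1$ and $K<\infty$ such that
$$\mathbb E[\lambda_+^q\mid\Sigma]\le\kappa\lambda^q+K \tag{8}$$
for all $\Sigma\ge C$ and all $\theta$ in a compact neighbourhood $\Theta$ of $\theta_\epsilon$. This implies **(FM)** with $p=q/2$.

We may assume that $A$ and $B$ are invertible on $\Theta$. For $n\in\{3,4\}$, the matrix $\Sigma_n$ is an affine function of $\Sigma_0$ plus $\sum_{i<n}Y_iY_i^T$, where $Y_i=B^iAX_{n-1-i}$. The joint density of the $Y_i$ is positive, and continuous in these variables and $\Sigma_0$. On bounded sets it dominates a multiple of the standard normal density. Under the latter, the sum has a positive Wishart density on the open cone.

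Consequently, for $\Sigma_0$ in a given compact set, the laws of $\Sigma_3$ and $\Sigma_4$ both dominate a multiple of Lebesgue measure on a ball centred at a large multiple of $I$. Together with (8), this shows that the chain is irreducible and aperiodic, and that compact sets are small. The drift inequality (8) then gives a unique invariant law and geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1). Condition **(CI)** follows from Section 2.1. ∎

### 3.3 Instability

A dot denotes the derivative in the direction $D$, with $Z$ held fixed. For quantities with subscript $+$, it is therefore the derivative at $\Sigma_+$ in the direction $D_+$. The ratio $u=\dot\mu/\dot\nu$ compares the change of eccentricity of $\Sigma$ with the rotation of its axes. The next lemma says that a nearly pure rotation changes the eccentricity at the next step with sufficient probability. It is proved in the Appendix.

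**Lemma 1.** *Let $d=\epsilon^{2/5}$. There is an absolute constant $c>0$ such that the following holds in model (3) for small $\epsilon$. If $\Sigma\ge I$, $\mu\le d^2$ and $|u|\le d$, then $\mathbb P(|u_+|\ge c\sqrt d\mid\Sigma,D)\ge cd$.*

*Proof of Theorem 1.* Assertion 1 is Proposition 2. Suppose that assertion 2 fails in every neighbourhood of $\theta_\epsilon$. Proposition 1 gives a stationary direction for model (3) such that $\log\|D_+\|$ is integrable with nonpositive mean.

Under this law $\log\lambda$ is integrable. By (5) and stationarity, $\mu$ is integrable and
$$\mathbb E\mu+\mathbb E\log|W|=g. \tag{9}$$

By (4), $\nu_+=\arg W$. Hence
$$\dot\nu_+=\frac{H(\zeta)}{|W|^2},\qquad H(\zeta)=\operatorname{Im}(\dot W\bar W),$$
where
$$\dot W\bar W=2\dot z\,(1-\beta+z\bar\zeta)\big(\bar\zeta+2(1-\beta)\bar z+\bar z^2\zeta\big).$$
On the unit circle, $\zeta^2H(\zeta)$ is a polynomial in $\zeta$ with constant term $z\dot z/i$. Jensen's formula gives
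$$\mathbb E[\log|H(\zeta)|\mid\Sigma,D,R]\ge\log|z\dot z|. \tag{10}$$

We check that $z\dot z\ne0$ almost surely. Since $W\neq0$ almost surely, we have $z_+\neq0$, and so $z\ne0$ by stationarity. If $\dot z\ne0$, then $\dot\nu_+\ne0$ almost surely by (10). If $\dot z=0$, then $D$ is proportional to $\Sigma$. By homogeneity, $D_+$ is then a nonzero multiple of $\Sigma_+-I$, which is not proportional to $\Sigma_+$ because $z_+\ne0$. In both cases $\dot z_+\ne0$, so $\dot z\ne0$ by stationarity. It follows that $\dot\nu_+\neq0$, and hence $\dot\nu\ne0$, almost surely.

Put $\ell(u)=\frac12\log(1+u^2)$, so that $|\dot z|=e^{-\mu}|\dot\nu|e^{\ell(u)}$. Then
$$L:=\log\frac{|\dot z_+|}{|\dot z|}=\ell(u_+)-\mu_+-2\log|W|+\log\frac{|H(\zeta)|}{|\dot z|}.$$
The last term is at most $2\log(4+2\beta)$, and its conditional mean is at least $-\mu$ by (10). It is therefore integrable. So the negative part of $L$ is integrable, and (9) gives
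$$\mathbb EL\ge\mathbb E\ell(u)-2g. \tag{11}$$

By (7), (9) and Markov's inequality, $\mathbb P(\mu>d^2)\le g/d^2=d^{1/4}\le1/2$. On the event $\{\mu\le d^2\}$, either $|u|>d$ or Lemma 1 applies. In both cases
$$\ell(u)+\mathbb E[\ell(u_+)\mid\Sigma,D]\ge c'd^2$$
for an absolute constant $c'>0$. As $u$ and $u_+$ have the same law, (11) yields
$$\mathbb EL\ge c'd^2/4-2d^{9/4}>0\qquad\text{for small }\epsilon.$$

Finally, $V=\log|\dot z|$ and $V_+=\log(|\dot z_+|/\|D_+\|)$ are finite and have the same law. Their difference $V_+-V=L-\log\|D_+\|$ has an integrable negative part. Truncate $V$ and $V_+$ at $\pm M$. The difference of the truncated variables has mean zero, and its positive and negative parts increase with $M$ to those of $V_+-V$. Thus $\mathbb EL=\mathbb E\log\|D_+\|\le0$, a contradiction. ∎

**Remark 1.** Since $A^TA\ge I$ near $\theta_\epsilon$, these models have infinite variance. This is allowed by (A) and **(ST)**, which ask only for logarithmic moments. We do not know whether a bivariate Gaussian example with finite variance exists.

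## 4. One-dependent models

### 4.1 One-factor models with an iid factor

We now take $B=0$ and consider factor-ARCH models, as in Engle, Ng and Rothschild (1990):
$$\Sigma_{t+1}=C+(f^TX_t)^2Q,\qquad Q\ge0,\quad Qf=0,\quad f^TCf=1. \tag{12}$$
Writing $Q=\sum_iq_iq_i^T$ gives (1) with $A_i=q_if^T$. All products $A_iA_j$ vanish, so $\sum_iA_i\otimes A_i$ has spectral radius zero.

The factor $\xi_t=f^TX_t$ is $\mathcal N(0,1)$ given the past. Hence it is iid, and the stationary solution exists and is unique in law. Let $(\varepsilon_t)$ and $(\varepsilon'_t)$ be independent standard Gaussian white noises. Then $(X_t)$ has the law of
$$C^{1/2}\varepsilon_t+(f^TC^{1/2}\varepsilon_{t-1})\,Q^{1/2}\varepsilon'_t .$$
So $(X_t)$ is one-dependent and all its moments are finite.

**Theorem 2.** *Let $\eta\in(0,1)$. For every sufficiently large $k$, there are an orthogonal projection $P$ of $\mathbb R^k$, a unit vector $f$ with $Pf=0$, and a positive diagonal matrix $\Lambda$ with the following property. For both the Cholesky and the symmetric root, the stationary solution of the Gaussian model*
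$$\Sigma_{t+1}=\Lambda\big(I+(f^T\Lambda^{-1}X_t)^2P\big)\Lambda \tag{13}$$
*satisfies, for every real function $F$ with $\mathbb EF(\Sigma_0)^2<\infty$,*
$$\operatorname{Var}\big(\mathbb E[F(\Sigma_0)\mid Z_t,\ t\in\mathbb Z]\big)\le\eta\operatorname{Var}F(\Sigma_0). \tag{14}$$
*The volatility is not constant, so **(ST)** fails.*

Model (13) is (12) for the triple $(\Lambda^2,\Lambda P\Lambda,\Lambda^{-1}f)$. The matrix $\Lambda$ only fixes the units of the coordinates. For $\Lambda=I$ and the symmetric root we have $\Sigma_t^{1/2}f=f$, so that $\Sigma_{t+1}=I+(f^TZ_t)^2P$.

To study (12), define the unit vectors
$$v(r)=G\big(C+(e^{2r}-1)Q\big)^Tf,\qquad r\ge0.$$
With $r_t=\frac12\log(1+\xi_t^2)$, the SRE reduces to $\xi_{t+1}=v(r_t)^TZ_{t+1}$. Let
$$\varphi(r,\tilde r)=|v(r)\wedge v(\tilde r)|=\sqrt{1-(v(r)^Tv(\tilde r))^2}.$$
By Lagrange's identity, this is the Euclidean norm of the family of $2\times2$ minors of the two vectors. We first show that (14) holds when $v$ turns quickly.

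**Proposition 3.** *For every $\eta>0$ there are $\kappa\in(0,1)$ and $T,K>0$ such that (14) holds for every model (12) satisfying*
$$\varphi(r,\tilde r)\ge(1-\kappa)^2\min(1,T|r-\tilde r|)\qquad\text{for }r,\tilde r\in[0,K], \tag{15}$$
$$\varphi(r,\tilde r)\ge\frac\kappa6\,|r-\tilde r|\,e^{-r-\tilde r}\qquad\text{for }r,\tilde r\ge0. \tag{16}$$

*Proof.* Let $(\xi,\tilde\xi)$ be a standard normal pair with squared correlation $1-x^2$, where $0<x\le1$. Let $r,\tilde r$ be the corresponding values of $\frac12\log(1+\xi^2)$. Factoring the difference of squares gives $\xi^2-\tilde\xi^2=2xN_1N_2$, with $N_1,N_2$ independent standard normal variables. By the mean value theorem,
$$V:=\log\frac{|r-\tilde r|}x=\log|N_1N_2|-\log(1+s^*),\qquad 0\le s^*\le\xi^2+\tilde\xi^2 .$$
So $V$ is bounded in $L^2$, uniformly in $x$.

By (15) and (16), the quantity $\log\varphi(r,\tilde r)-\min(0,1+\log x)$ is at least
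$$\begin{cases}2\log(1-\kappa)-(V+\log T-1)^-&\text{if }r,\tilde r\le K,\\ \log(\kappa/6)-1+V-r-\tilde r&\text{otherwise.}\end{cases}$$
Choose $\kappa$ small, then $T$ large, then $K$ large, using the Cauchy–Schwarz inequality for the second case. We obtain, for all $x\in(0,1]$,
$$\mathbb E\log\varphi(r,\tilde r)\ge\log x+\min(1,-\log x)-\eta/2. \tag{17}$$

Now run two copies of the SRE with the same $Z_1,Z_2,\dots$, from independent standard normal values $\xi_0,\tilde\xi_0$. Put $x_t=\varphi(r_t,\tilde r_t)$. Given the past, $(\xi_{t+1},\tilde\xi_{t+1})$ is a standard normal pair with squared correlation $1-x_t^2$. By (17), $\mathbb E\log x_0\ge-\eta/2$ and
$$\mathbb E\log x_{t+1}\ge\mathbb E\log x_t+\mathbb E\min(1,-\log x_t)-\eta/2 .$$
We have $\mathbb E\log x_t\le0$ and $1-x^2\le2\min(1,-\log x)$. Summing over $t$ therefore gives
$$\liminf_{t\to\infty}\mathbb E(1-x_t^2)\le\eta .$$

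Write $F(\Sigma_{t+1})-\mathbb EF(\Sigma_0)=F_0(\xi_t)$. The function $F_0$ is even and centred, so its Hermite expansion contains only even degrees, starting from two. The two copies are conditionally iid given the innovations. By Mehler's formula,
$$\mathbb E\big[\mathbb E[F_0(\xi_{t+1})\mid Z_1,\dots,Z_{t+1}]^2\big]=\mathbb E[F_0(\xi_{t+1})F_0(\tilde\xi_{t+1})]\le\mathbb E(1-x_t^2)\operatorname{Var}F(\Sigma_0).$$
By stationarity and martingale convergence, the left side tends to $\operatorname{Var}\mathbb E[F(\Sigma_0)\mid\mathcal F_{-1}]$. The innovations $(Z_t)_{t\ge0}$ are independent of $(\Sigma_0,\mathcal F_{-1})$, which proves (14). ∎

### 4.2 A square root that turns quickly

**Proposition 4.** *For all $\kappa\in(0,1)$ and $T,K>0$, there is a model (13), in some finite dimension, such that for both roots*
$$\varphi(r,\tilde r)\ge(1-\kappa)\min(1,T|r-\tilde r|)\qquad\text{on }[0,K]^2 .$$

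*Proof.* Let $v[r,\tilde r]$ be the divided difference of $v$, equal to $v'(r)$ on the diagonal. It suffices to obtain
$$|v(r)\wedge v[r,\tilde r]|>(1-\kappa)\min(T,|r-\tilde r|^{-1})\qquad\text{on }[0,K]^2. \tag{18}$$
Suppose that a $C^1$ curve in $\ell^2$ satisfies (18). Each minor is continuous, so by compactness finitely many minors already give the strict inequality. Thus (18) is preserved when finitely many suitable coordinates are approximated closely enough in $C^1([0,K])$, whatever the other coordinates are.

*Step 1: an infinite matrix.* Identify $\ell^2(\mathbb Z)$ with $L^2$ of the circle by $e_j\leftrightarrow e^{ij\vartheta}$. Let $P$ be multiplication by the indicator $\chi$ of $\{|\vartheta|<\pi/2\}$. The function
$$h(z)=\frac12+\frac2\pi\arctan z$$
is analytic in the unit disc, has real coefficients, and satisfies $0<\operatorname{Re}h<1$. Its boundary values are
$$h(e^{i\vartheta})=\chi(\vartheta)+i\tilde\chi(\vartheta),\qquad\tilde\chi(\vartheta)=\frac1\pi\operatorname{artanh}(\sin\vartheta).$$
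Let $G_r$ be multiplication by $e^{rh}$. This operator and its inverse are bounded, real and lower triangular, with positive diagonal. Moreover
$$G_rG_r^T=\Sigma(r):=I+(e^{2r}-1)P.$$

The function $\tilde\chi$ is a smooth bijection from $(\pi/2,3\pi/2)$ onto $\mathbb R$, with nonvanishing derivative, and is odd about $\pi$. Given $\tau>0$, we can therefore choose an even function $\hat f\ge0$, supported on this arc, such that $\tilde\chi$ has law $\mathcal N(0,\tau^2)$ under $\hat f^2d\vartheta/2\pi$. The corresponding sequence $f$ is a real unit vector, and $Pf=0$.

The curve $v(r)=G_r^Tf$ corresponds to $e^{-ir\tilde\chi}\hat f$. It is $C^1$ in $\ell^2$, and
$$v(r)^Tv(\tilde r)=e^{-\tau^2(r-\tilde r)^2/2}.$$
By concavity of $y\mapsto1-e^{-y}$,
$$\varphi(r,\tilde r)^2\ge(1-e^{-\tau^2/T^2})\min\big(1,T^2(r-\tilde r)^2\big).$$
So (18) holds for large $\tau$, which we now fix.

*Step 2: finite dimension.* For $k=2n+1$, define
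$$(P_n)_{jj'}=\frac1k\sum_{|l|<k/4}e^{2\pi il(j-j')/k},\qquad|j|,|j'|\le n,$$
and extend $P_n$ by zero. This is a real orthogonal projection. Its entries are Riemann sums for those of $P$, so $P_n\to P$ weakly. All these operators are projections, so the convergence is strong. Let $f_n$ be the normalized restriction of $(I-P_n)f$ to $\{-n,\dots,n\}$. Then $P_nf_n=0$ and $f_n\to f$.

Let $\Pi_j$ project onto the coordinates of index at most $j$, and put
$$M_j(r)=\big(I+(e^{2r}-1)\Pi_jP\Pi_j\big)^{-1}.$$
We claim that
$$v_j(r)=\frac{e_j^TM_j(r)f}{\sqrt{e_j^TM_j(r)e_j}}. \tag{19}$$
Indeed, $\Sigma(r)f=f$ gives $v(r)=G_r^{-1}f$. By triangularity, on the range of $\Pi_j$ we have $M_j=\Gamma^T\Gamma$, where $\Gamma=\Pi_jG_r^{-1}\Pi_j=\Pi_jG_r^{-1}$. Since $\Gamma e_j=e_j/(G_r)_{jj}$, the numerator in (19) is $v_j/(G_r)_{jj}$ and the denominator is $1/(G_r)_{jj}$.

The same formula holds for the finite model $(I,P_n,f_n)$ with its Cholesky root. Strong convergence of $P_n$ implies strong convergence of $M_j(r)$ and of its derivative in $r$. This convergence is uniform on $[0,K]$, because the first two derivatives are uniformly bounded. The denominator in (19) is at least $e^{-K}$. Hence each coordinate of $v$ converges in $C^1([0,K])$.

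So (18) holds for the Cholesky root when $n$ is large. The Cholesky root of $\Lambda\Sigma\Lambda$ is $\Lambda$ times that of $\Sigma$. This conclusion therefore holds in (13) for every $\Lambda$.

*Step 3: the symmetric root.* Fix such a finite model, drop the index $n$, and number the coordinates $1,\dots,k$. Let $\Lambda=\operatorname{diag}(\delta,\delta^2,\dots,\delta^k)$. Consider the equations
$$GG^T=\Sigma(r),\qquad G_{ij}=\delta^{j-i}G_{ji}\quad(i<j),$$
with the lower triangular entries of $G$ as unknowns. At $\delta=0$ the Cholesky root is a solution, and the Jacobian there is invertible. By the implicit function theorem and compactness, there are solutions $G^\delta(r)$ converging to the Cholesky root in $C^1([0,K])$ as $\delta\to0$.

The matrix $\Lambda G^\delta$ is symmetric. Its leading principal minors are positive multiples of those of $G^\delta$, so they are positive for small $\delta>0$. Hence $\Lambda G^\delta=(\Lambda\Sigma(r)\Lambda)^{1/2}$. The curve $v$ of model (13) with the symmetric root is thus $G^\delta(r)^Tf$. It satisfies (18) for small $\delta$. ∎

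### 4.3 Near independence of the volatility and the innovations

*Proof of Theorem 2.* Take $\kappa,T,K$ from Proposition 3 and a model $(P_1,f_1,\Lambda_1)$ from Proposition 4. To obtain (16), we add the bivariate block
$$P_0=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad f_0=\frac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix},\qquad\Lambda_0=\begin{pmatrix}1&0\\0&1/2\end{pmatrix}.$$
Put $y=e^r$. The vector $v_0(r)$ of this block is proportional to $(1+\delta y,\,-\delta-y)$, with $\delta=0$ for the Cholesky root and $\delta=1/2$ for the symmetric root. For the latter we use that $M^{1/2}$ is proportional to $M+\sqrt{\det M}\,I$ in dimension two. In both cases,
$$\varphi_0(r,\tilde r)\ge\frac{(1-\delta^2)\,|y-\tilde y|}{2(1+\delta)^2\,y\tilde y}\ge\frac16\,|r-\tilde r|\,e^{-r-\tilde r}.$$

Set
$$P=P_1\oplus P_0,\qquad\Lambda=\Lambda_1\oplus\Lambda_0,\qquad f=(\sqrt{1-\kappa}\,f_1,\sqrt\kappa\,f_0).$$
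Both roots respect direct sums, so $v=(\sqrt{1-\kappa}\,v_1,\sqrt\kappa\,v_0)$. Keeping only the minors within one block gives
$$\varphi\ge\max\big((1-\kappa)\varphi_1,\ \kappa\varphi_0\big).$$
Thus (15) and (16) hold, and Proposition 3 gives (14). The volatility is not constant because $P\neq0$. Every larger dimension is reached by appending white noise coordinates. ∎

**Remark 2.** The process in Theorem 2 has the law of a function of two consecutive terms of an iid sequence, as Section 4.1 shows. What fails is the representation through the standardized innovations $Z_t$, which is the one required by **(ST)**. The proofs give no numerical value for the dimension in Theorem 2 or for $\epsilon$ in Theorem 1, and they make no claim about other choices of square root.

## Appendix: proof of Lemma 1

All implied constants below are absolute. Model (3) is invariant under rotations, and $u_+$ is unchanged when $D$ is rescaled. We may therefore assume that $z=\rho>0$ and $\dot\nu=1$, so that $\dot z=\rho(i-u)$. Consider the event
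$$\mathcal E=\{1\le R\le2,\ \ \zeta=-e^{i\vartheta}\text{ with }d\le|\vartheta|\le2d\}.$$
Its probability is of order $d$, and it is invariant under $\zeta\mapsto\bar\zeta$. We have $1-\rho\le\mu\le d^2$. Also $\lambda(1-\rho)\ge1$, because $\Sigma\ge I$. Hence, on $\mathcal E$,
$$N\asymp d^2,\qquad\beta\asymp d^5,\qquad\beta\le m=O(d^4).$$

We first bound $\dot\nu_+$ from above. In (6) we have $|\omega|=1$ and $\arg\omega=O(d^{5/2})$. Logarithmic differentiation gives
$$\dot\nu_+=\operatorname{Im}\frac{\dot z}{\zeta\omega+\rho}+\operatorname{Im}\frac{\dot z}{\zeta/\omega+\rho}.$$
Each denominator has the form $x+iy$ with $x=O(d^2)$ and $|y|\asymp d$. The corresponding term equals $\rho(x+uy)/(x^2+y^2)$. Since $|u|\le d$,
$$\dot\nu_+=O(1)\qquad\text{on }\mathcal E. \tag{20}$$

Next we bound $\dot\mu_+$ from below. Expanding the square gives
$$|W|^2=N^2-2\beta(1+\rho^2)N+E,\qquad E=2\beta(1-\rho^2)^2+4\beta^2\rho^2=O(\beta d^4).$$
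By (4), for fixed $R$ we can write $\mu_+=\Phi(N,\rho,\lambda)$, where
$$\log\cosh\Phi=\log\Big(1+\frac mN\Big)-\frac12\log\Big(1-\frac{2\beta(1+\rho^2)}N+\frac E{N^2}\Big).$$
On $\mathcal E$ we have $E/N=O(\beta d^2)$ and $m/N=O(d^2)$. It follows that
$$\log\cosh\Phi\asymp\frac mN,\qquad-\partial_N\log\cosh\Phi\asymp\frac m{N^2}.$$
Therefore $\Phi\asymp\sqrt{m/N}$, and
$$|\partial_N\Phi|\asymp\sqrt m\,N^{-3/2}\gtrsim d^{-1/2}. \tag{21}$$

Now
$$\dot\mu_+=\partial_N\Phi\,\dot N+\partial_\rho\Phi\,\dot\rho+\partial_\lambda\Phi\,\dot\lambda,\qquad\dot N=2\rho\big(\operatorname{Im}\zeta-u(\operatorname{Re}\zeta+\rho)\big).$$
Replacing $\zeta$ by $\bar\zeta$ changes only the sign of $\operatorname{Im}\zeta$ in these expressions. By (21), whatever the value of $\dot\lambda$,
$$|\dot\mu_+(\zeta)-\dot\mu_+(\bar\zeta)|=4\rho\,|\operatorname{Im}\zeta|\,|\partial_N\Phi|\gtrsim\sqrt d .$$
So $|\dot\mu_+|\gtrsim\sqrt d$ at one at least of the two points $\zeta,\bar\zeta$. Together with (20), this gives $|u_+|\gtrsim\sqrt d$ with probability at least $\mathbb P(\mathcal E)/2\gtrsim d$. ∎
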